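# SELECTION UNDER K-ALLELE MODELS CAN BE INDISTINGUISHABLE FROM POPULATION HISTORY

Claude

*Autonomous unpublished manuscript*

Tests for selection at a locus usually compare Wright's stationary distribution with a neutral population of constant size. We determine what can be detected when the history of population size is unknown. Symmetric homozygote advantage can never be detected: for every number of alleles, mutation rate and selection intensity, Wright's distribution is exactly that of a neutral locus in a randomly growing population. Symmetric heterozygote advantage can be detected only inside a window. With $k$ alleles and a mutation parameter $\theta$ proportional to $k$, the window opens at intensities of order $k^2/(\log k)^4$ and closes at order $k^3$. In the infinite-alleles model, where the threshold at constant size is $\theta^{3/2}$, no test succeeds below order $\theta^2/(\log\theta)^4$.

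**1. Introduction.** A few terms from population genetics are needed. A *locus* is a position on a chromosome, and the alternative genes found there are *alleles*. If $k$ alleles have frequencies $x_1,\dots,x_k$, the *homozygosity* is $H=\sum_i x_i^2$. Under *heterozygote advantage*, individuals with two different alleles leave more offspring, which lowers $H$. *Homozygote advantage* has the opposite effect. A locus is *neutral* if its alleles do not affect reproduction.

The test of Watterson (1977) reads an unusual value of $H$ as evidence of selection. Buzbas and Joyce (2009) studied estimates of the selection intensity from the same data. They found that the likelihood is singular at equal frequencies, and that the resulting instability is milder under homozygote advantage. Both analyses assume a population of constant size. However, changes in size also move $H$ [Watterson (1986)], so one must ask whether *any* feature of the frequencies separates selection from history.

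At constant size the limit of detection is known. Following simulations of Gillespie (1999), Joyce, Krone and Kurtz (2003) studied the infinite-alleles model with a large mutation parameter $\theta$. They proved that heterozygote advantage becomes detectable at intensities of order $\theta^{3/2}$. Other forms of confounding are also known. Fluctuating selection can reproduce the neutral sampling formula [Gillespie (1977)], and distinct neutral histories can have identical or very close site frequency spectra [Myers, Fefferman and Patterson (2008), Terhorst and Song (2015)]. These results do not compare the full distribution under selection with neutral distributions under varying size.

The model with selection is as follows. Let $\theta=4N_eu$, where $N_e$ is the population size and $u$ the mutation rate, and put $\alpha=\theta/k$. Let $D_\theta$ be the Dirichlet distribution with all parameters equal to $\alpha$. Wright's (1949) distribution is

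$$W_\sigma(d\mathbf x)\propto e^{-\sigma H(\mathbf x)}D_\theta(d\mathbf x). \tag{1}$$

It is stationary for the diffusion with generator $A_\theta-\sigma\sum_i x_i(x_i-H)\partial_i$, where

$$A_\theta=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j+\frac\theta2\sum_i\Big(\frac1k-x_i\Big)\partial_i .$$

Heterozygote advantage corresponds to $\sigma>0$ and homozygote advantage to $\sigma<0$. For $k=\infty$ the frequencies are ranked and $D_\theta$ is the Poisson–Dirichlet distribution.

The neutral model with varying size is the standard one [Griffiths and Tavaré (1994)]. A *history* is a bounded measurable function $\vartheta:[0,\infty)\to[0,\infty)$, giving $4N_eu$ at coalescent time $t$ in the past. The value zero is allowed as the limit of a severe bottleneck. Each pair of ancestral lines merges at rate 1, and each line mutates at rate $\vartheta(t)/2$. The root and the mutations receive independent uniform types, which are all distinct if $k=\infty$. We write $P_\vartheta$ for the resulting law of the population frequencies $\mathbf X$. Thus $P_\vartheta=D_\theta$ when $\vartheta\equiv\theta$, and a nonincreasing history describes a growing population.

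A test $\phi(\mathbf X)\in[0,1]$ is a probability of rejecting neutrality. This includes tests based on samples of any size. The best attainable sum of error probabilities is

$$R=\inf_\phi\Big\{\sup_\vartheta\int\phi\,dP_\vartheta+\int(1-\phi)\,dW_\sigma\Big\}.$$

When $R=1$, no test improves on ignoring the data.

Section 2 states the results, and Section 3 describes tests that attain the limits. Examples follow in Section 4, and Section 5 discusses the scope of the results. Proofs are in the appendices.

**2. Confounding of selection with history.** A test that has a given level under every history keeps that level when the history is random. Hence, for any random history $\Theta$,

$$R\ge1-\|W_\sigma-EP_\Theta\|, \tag{2}$$

where $\|\cdot\|$ is the total variation distance. Under homozygote advantage this distance can be made zero.

THEOREM 1. *Let $2\le k\le\infty$, $\theta>0$ and $\sigma<0$. There is a random nonincreasing history $\Theta\le\theta$ such that*

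$$W_\sigma=EP_\Theta .$$

*In particular, $R=1$.*

The proof is in Appendix A. Heterozygote advantage can be imitated over a wide range by histories that stay close to a constant.

THEOREM 2. *For every $\alpha_0>0$ there are $c,C>0$ with the following property. Let $2\le k\le\infty$, $\theta>0$, $\theta/k\le\alpha_0$, $\sigma>0$ and $0<\delta\le1/2$. There is a random history with $|\Theta(t)/\theta-1|\le\delta$ for all $t$ such that*

$$\|W_\sigma-EP_\Theta\|\le C(1+\theta)\exp\Big\{-c\Big(\frac{\delta(1+\theta)^2}{\sigma}\Big)^{1/4}\Big\}. \tag{3}$$

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the detection limit implied by (3) has the right order. It also shows that there is a second limit at very strong selection.

THEOREM 3. *Fix $\alpha>0$ and let $\theta=\alpha k$. There are constants $0<c_0<C_0$, depending only on $\alpha$, such that the following hold for any sequence $\sigma=\sigma_k$ as $k\to\infty$.*

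a. *If $\sigma\le c_0k^2/(\log k)^4$, then $R\to1$.*

b. *If $\sigma\ge C_0k^2/(\log k)^4$ and $\sigma/k^3\to0$, then $R\to0$.*

c. *If $\sigma/k^3\to\infty$, then $\|W_\sigma-D_{\theta+2\sigma/k}\|\to0$, and so $R\to1$.*

Part (c) concerns the singular point of Buzbas and Joyce. As $\sigma$ grows, the population approaches equal frequencies, where the signal for selection within model (1) is strongest. Beyond order $k^3$, a large neutral population reproduces both the nearly equal frequencies and their fluctuations.

**3. Methods to detect heterozygote advantage.** Put $s=\sigma/k^2$ and $Y_i=kX_i$. Two tests cover the window in Theorem 3(b).

3.1. *A test based on the generating function.* Sample a Poisson number of genes with mean $k$, and let $n_i$ be the number of type $i$. Put

$$\hat G(z)=\frac1k\sum_i z^{n_i}.$$

Let $\mathcal C$ be the class of functions

$$\exp\Big\{a_0+\int_{[0,1]}\frac{z}{1-uz}\,\rho(du)\Big\},$$

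where $a_0$ is real and $\rho$ is a finite positive measure. Distances between functions are measured by the supremum over $|z|\le1/4$. The test rejects neutrality when

$$\operatorname{dist}(\hat G,\mathcal C)>k^{-1/4}. \tag{4}$$

It uses neither $\theta$ nor $\sigma$, and it covers the part of the window where $s$ is bounded.

The fourth power of the logarithm arises as follows. For $F\in\mathcal C$, the nonconstant Taylor coefficients of $\log F$ are moments of a positive measure. Selection destroys this positivity within a distance of order $\sqrt s$ from an endpoint of the support. A polynomial needs degree $s^{-1/4}$ to resolve that distance, and only about $\log k$ coefficients can be estimated.

3.2. *A test based on skewness.* Let

$$V=\frac1k\sum_i(Y_i-1)^2,\qquad T=\frac1k\sum_i(Y_i-1)^3 .$$

Neutral frequencies are skewed to the right, with $T$ at least about $V^2$. Strong selection removes this skewness. When $s\to\infty$, we reject if

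$$V\ge\frac1{4s}\quad\text{and}\quad T\le\frac{V^2}2 . \tag{5}$$

**4. Examples.**

4.1. *The infinite-alleles model.* Let $k=\infty$ and $\sigma=\theta^\beta$ with $3/2<\beta<2$. By Joyce, Krone and Kurtz (2003), $W_\sigma$ and $D_\theta$ can be distinguished with vanishing error as $\theta\to\infty$. Now take $\delta$ to be a large multiple of $\theta^{\beta-2}(\log\theta)^4$ in Theorem 2. Both $\delta$ and the right side of (3) tend to zero. A vanishing relative uncertainty about past population sizes therefore makes every test asymptotically useless.

4.2. *Lyme disease data.* For a locus of *Borrelia burgdorferi* with $k=4$ and $H=0.288$, Buzbas and Joyce report $\hat\theta=4.8$ and $\hat\sigma=35.1$. The neutral comparison in Theorem 3(c) has parameter $\hat\theta+2\hat\sigma/k=22.35$ and mean homozygosity $0.282$. This only illustrates the comparison, since $k=4$ is too small for Theorem 3 to apply.

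**5. Discussion.** Homozygote advantage is the better behaved of the two schemes when the population size is constant. When the history is unknown, it cannot be detected at all. A confidence set for $\sigma$ that covers zero with probability $0.95$ under every neutral history does so under homozygote advantage of every strength.

The same bounds apply to $L$ independent loci if each may have its own history of effective size. No value of $L$ then reveals homozygote advantage. For heterozygote advantage the bound (3) is multiplied by $L$. Thus, for fixed $k$ and $\theta$ and small $\sigma$, at least $\exp(c\sigma^{-1/4})$ loci are needed. The bounds do not apply when many loci are known to share one history, or when outside data determine the history accurately enough. Theorem 2 gives a necessary level of accuracy.

We have proved sharpness only for fixed $\theta/k$, and only up to the constants $c_0$ and $C_0$. Asymmetric selection matrices are not treated.

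## APPENDIX A: PROOF OF THEOREM 1

We begin with two observations that are also used for Theorem 2. Let $\mathcal H$ be the set of histories with values in a fixed interval $[a,b]$, or the nonincreasing ones among them. It is compact and metrizable in the weak* topology of $L^\infty$. Given the genealogy of a sample, the law of its types depends continuously on the integrals of $\vartheta$ over the branches. Hence $\vartheta\mapsto P_\vartheta$ is weakly continuous, and *the laws $EP_\Theta$ with $\Theta\in\mathcal H$ form a weakly compact set*.

Second, it suffices to treat finite $k$. Fix $\theta$ and $\sigma$, and suppose that $\|W_\sigma-EP_{\Theta_k}\|\le\eta$ for all large finite $k$, with $\Theta_k\in\mathcal H$. Let $\Theta$ be a subsequential limit in law of $\Theta_k$, and consider the partition of $n$ genes by allele. Under any history, its law for $k$ alleles is within $n^2/k$ of its law for $k=\infty$. Its law under $W_\sigma$ also converges, because expanding $e^{-\sigma H}$ expresses it through neutral partition probabilities of larger samples. So the bound $\eta$ holds at $k=\infty$ for every $n$. It then holds for the ranked frequencies, which are limits of sample frequencies.

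The following lemma builds on the fact that a branching diffusion, given its total mass, is a Fleming–Viot process [Etheridge and March (1991), Perkins (1992)]. We prove the version needed here, which has time-dependent immigration.

LEMMA 1. *Let $r_0>0$ and let $m:(r_0,\infty)\to[a/k,b/k]$ be measurable. Then*

$$w\mapsto\exp\Big\{-\int_{r_0}^\infty\Big(\frac1r-\frac1{r+w}\Big)m(r)\,dr\Big\} \tag{6}$$

*is the Laplace transform of a probability law. Suppose this law has density proportional to $y^{\alpha-1}e^{-y}h(y)$, where $h$ is continuous on $[0,\infty)$ and positive almost everywhere. Then for every $\omega>0$ the law*

$$M_\omega(d\mathbf x)\propto\prod_i h(\omega x_i)\,D_\theta(d\mathbf x)$$

*equals $EP_\Theta$ for a random history with values in $[a,b]$. If $m$ is nondecreasing, $\Theta$ can be taken nonincreasing.*

PROOF. For $-1/r_0<t<0$ put $\mu(t)=m(1/|t|)$. Let $Z_1,\dots,Z_k$ be independent solutions of

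$$dZ_i=\mu(t)\,dt+\sqrt{2Z_i}\,dB_i,\qquad Z_i(-1/r_0)=0 .$$

The standard formula for a branching diffusion with immigration is

$$Ee^{-wZ_i(0)}=\exp\Big\{-\int\frac{w\,\mu(t)}{1+w|t|}\,dt\Big\},$$

which becomes (6) when $r=1/|t|$.

Put $Z=\sum_iZ_i$ and $X_i=Z_i/Z$, with $X_i=1/k$ when $Z=0$. Then

$$dZ=k\mu\,dt+\sqrt{2Z}\,dB,$$

where $dB=\sum_i\sqrt{X_i}\,dB_i$ defines a Brownian motion. By pathwise uniqueness, $Z$ is adapted to $B$.

Let $t_0<0$ be the last zero of $Z$. For $t\in(t_0,0]$ define

$$\tau(t)=\int_t^0\frac{2\,dv}{Z(v)},\qquad\Theta(\tau(t))=k\mu(t).$$

We claim that $\tau(t)\to\infty$ as $t\downarrow t_0$. Let $Z^*$ be the maximum of $Z$ on $[t_0,t_0+\eta]$. The martingale part of $Z$ is a Brownian motion run with the clock $\int2Z$. Lévy's modulus of continuity therefore gives, for small $\eta$,

$$Z^*\le b\eta+C\{\eta Z^*\log(1/(\eta Z^*))\}^{1/2}.$$

Hence $Z^*=O(\eta\log(1/\eta))$, which proves the claim. Thus $\Theta$ is a history determined by $B$, with the required range and monotonicity.

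Next fix $v<0$ and $\eta>0$, and stop at the first time after $v$ at which $Z\le\eta$. For a polynomial $f$, Itô's formula shows that the stopped process

$$f(\mathbf X(t))-f(\mathbf X(v))-\int_v^t\frac2Z\,A_{k\mu}f(\mathbf X)$$

is a bounded martingale. Its covariation with $B$ vanishes, because $f(\mathbf X)$ is homogeneous of degree zero in $(Z_1,\dots,Z_k)$. Every square integrable functional of $B$ is a constant plus a stochastic integral against $B$. So the martingale has conditional mean zero given the whole path of $B$.

The conditional moments of $\mathbf X$ given $B$ therefore solve the neutral moment equations, which form a closed linear system up to each degree. Let $\eta\downarrow0$ and take $v$ rational in $(t_0,0)$. The conditional law of $\mathbf X(0)$ is then obtained from that of $\mathbf X(v)$ by neutral evolution under $\Theta$ for coalescent time $\tau(v)$.

The conditional law of $\mathbf X(v)$ is exchangeable. As $v\downarrow t_0$, any finite sample coalesces within time $\tau(v)$ with probability tending to one. Hence the law of $\mathbf X(0)$ given $B$ is $P_\Theta$.

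On the other hand, the law of $\mathbf X(0)$ given $Z(0)=\omega$ is $M_\omega$. So $M_\omega=E[P_\Theta\mid Z(0)=\omega]$ for almost every $\omega$. Since $M_\omega$ is continuous in $\omega$, compactness gives the assertion for every $\omega$. $\square$

PROOF OF THEOREM 1. We use the following result [Bondesson (1992), Section 5.1]. A probability density proportional to $y^{\alpha-1}(1+\eta y)^{-\gamma}$, with $\eta>0$ and $\gamma>\alpha$, is a generalized gamma convolution. That is, its Laplace transform has the form

$$\exp\Big\{-d_0w-\int\log(1+w/r)\,U(dr)\Big\}$$

for some $d_0\ge0$ and some positive measure $U$ on $(0,\infty)$.

Take $h(y)=(1+\eta y)^{-2/\eta^2}$ with $\eta$ small. Multiplying the density by $e^{-y}$ shifts $U$ by one. So the density proportional to $y^{\alpha-1}e^{-y}h(y)$ has such a representation with $U$ on $(1,\infty)$. Its transform is of order $w^{-\alpha}$ as $w\to\infty$. Hence $d_0=0$, and Fatou's lemma shows that $U$ has mass at most $\alpha$. By Fubini's theorem the transform is (6), with $r_0=1$ and $m(r)=U((1,r])$.

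Apply Lemma 1 with $[a,b]=[0,\theta]$ and $\omega=\sqrt{|\sigma|}$. Uniformly on the simplex,

$$\prod_ih(\omega x_i)=\exp\{-2\omega/\eta+|\sigma|H(\mathbf x)+O(\eta)\}.$$

Thus $M_\omega\to W_\sigma$ in total variation as $\eta\downarrow0$, and compactness completes the proof. $\square$

## APPENDIX B: PROOF OF THEOREM 2

Constants in this appendix depend only on $\alpha_0$. Write $(\alpha)_n$ for the rising factorial and $[r^n]p$ for the coefficient of $r^n$ in $p$. Define $\gamma_j$ through the formal power series

$$\Psi(t)=\sum_{j\ge0}\frac{(-1)^j(\alpha)_{2j}}{j!}t^j,\qquad\log\Psi(t)=\sum_{j\ge1}\gamma_jt^j .$$

Let $\Psi_J$ be the truncation of $\Psi$ at degree $J$. For $j\ge1$ we have $(\alpha)_{2j}/j!\le\alpha(Cj)^j$. So there is a constant $K$ such that

$$|\Psi_J(t)-1|\le\tfrac13\min(\alpha,1)\quad\text{and}\quad|\log\Psi_J(t)|\le\alpha\qquad\text{for }|t|\le\frac1{KJ}. \tag{7}$$

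The first $J$ coefficients of $\log\Psi_J$ are $\gamma_1,\dots,\gamma_J$. Cauchy's estimate with $J=j$ gives

$$|\gamma_j|\le\alpha(Kj)^j. \tag{8}$$

Put $\omega=1+\theta$, $\varepsilon=\sigma/\omega^2$ and $N=\lfloor c_1(\delta/\varepsilon)^{1/4}\rfloor$, with $c_1\le1$ to be chosen. It suffices to prove the bound $C\omega e^{-cN}$. We may assume that $N$ is large and $\omega e^{-cN}$ is small, since the bound is otherwise trivial.

*Construction of the history.* For a polynomial $p$, let

$$\mathcal L(p)=-\sum_{j\ge1}\gamma_j\varepsilon^j[r^{2j-1}]p .$$

Let $Q_n$ be the Legendre polynomials on $[0,1]$, normalized so that $\sup|Q_n|=1$. Put

$$q=\sum_{n<N}(2n+1)\mathcal L(Q_n)Q_n .$$

Then $\int_0^1pq=\mathcal L(p)$ whenever $\deg p<N$. For $i\le n<N$,

$$|[r^i]Q_n|=\frac{(n+i)!}{(n-i)!\,(i!)^2}\le\frac{N^{2i}}{(i!)^2}.$$

Since $\varepsilon N^4\le1$, (8) gives $|\mathcal L(Q_n)|\le C\alpha\varepsilon N^2$. Hence $|q|\le C\alpha\varepsilon N^4\le\delta\alpha$ on $[0,1]$ if $c_1$ is small enough.

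Set $q=0$ outside $[0,1]$, and take $r_0=1$ and $m(r)=\alpha+q(r-1)$. Write

$$\exp\int_0^1\frac{q(r)}{w+r}\,dr=\sum_{n\ge0}b_nw^{-n},\qquad|w|>1 .$$

Cauchy's estimate on $|w|=2$ gives $|b_n|\le C\alpha2^n$ for $n\ge1$. The transform (6) is proportional to $\sum_nb_n(1+w)^{-\alpha-n}$. Its density is therefore proportional to $y^{\alpha-1}e^{-y}h(y)$, where

$$h(y)=\sum_{n\ge0}\frac{b_ny^n}{(\alpha)_n}.$$

This function is entire, nonnegative on $[0,\infty)$ and equal to 1 at zero. Lemma 1 gives $M_\omega=EP_\Theta$ with $|\Theta/\theta-1|\le\delta$.

*Comparison of densities.* By the choice of the moments of $q$,

$$\int_0^1\frac{q(r)}{w+r}\,dr=\sum_{2j\le N}\gamma_j\varepsilon^jw^{-2j}+O(w^{-N-1}).$$

So $b_0,\dots,b_N$ are the coefficients of $\Psi(\varepsilon/w^2)$. Equivalently, $h(y)$ and $e^{-\varepsilon y^2}$ have the same Taylor coefficients through degree $N$.

Let $0\le y\le N/20$. Since $(\alpha)_n\ge\alpha(n-1)!$, the Taylor remainder of $h$ is at most

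$$Cy\sum_{i\ge N}\frac{(2y)^i}{i!}\le Cye^{-N}.$$

The remainder of $e^{-\varepsilon y^2}$ obeys the same bound, because $\varepsilon y^2\le\min(y,1/400)$. Therefore, on the event $\mathcal E=\{\max_i\omega x_i\le N/20\}$,

$$\prod_ih(\omega x_i)=e^{-\sigma H(\mathbf x)}\{1+O(\omega e^{-N})\}.$$

The laws $M_\omega$ and $W_\sigma$, conditioned on $\mathcal E$, are thus within $C\omega e^{-N}$ of each other.

*The complement of $\mathcal E$.* Let $H_n=\sum_ix_i^n$. For $n\ge2$,

$$A_\vartheta H_n=\frac n2\{(n-1+\vartheta/k)H_{n-1}-(n-1+\vartheta)H_n\}.$$

Integrate this moment equation from the infinite past and use induction on $n$. For every history with values in $[\theta/2,3\theta/2]$ we obtain

$$EH_n\le\prod_{j=1}^{n-1}\frac{j+3\alpha/2}{j+\theta/2}\le\Big(\frac{K'n}{\omega}\Big)^{n-1}, \tag{9}$$

with a constant $K'\ge1$.

Selection adds $-\sigma n(H_{n+1}-H_2H_n)$ to the generator applied to $H_n$. This term is nonpositive, by Chebyshev's association inequality with weights $x_i$. By stationarity, (9) also holds under $W_\sigma$.

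Take $n=\lfloor N/(20eK')\rfloor$. Under either law, Markov's inequality bounds the probability of $\mathcal E^c$ by

$$(20\omega/N)^nEH_n\le\omega(20K'n/N)^n\le\omega e^{-n}.$$

Adding the three errors proves (3). $\square$

## APPENDIX C: PROOF OF THEOREM 3

Constants now depend only on $\alpha$.

PROOF OF PART A. For $\sigma<0$ use Theorem 1, and for $\sigma=0$ there is nothing to prove. For $\sigma>0$ use (2) and Theorem 2 with $\delta=1/2$. The right side of (3) tends to zero if $c_0$ is small. $\square$

The other parts need a description of $W_\sigma$. For $s\ge0$, let

$$g_s(y)\propto y^{\alpha-1}e^{-\lambda y-sy^2},\qquad y>0,$$

with $\lambda=\lambda(s)$ chosen to make the mean one. The mean is strictly decreasing in $\lambda$, so $\lambda(s)$ is unique and continuous, with $\lambda(0)=\alpha$. Under $W_{sk^2}$, the vector $(Y_i)$ is an independent sample from $g_s$ conditioned on $\sum_iY_i=k$.

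Let $\mu_j$ be the central moments of $g_s$. As $s\to\infty$,

$$\mu_2\sim\frac1{2s},\qquad\mu_4\sim3\mu_2^2,\qquad\mu_{2j}=O(s^{-j}),\qquad\mu_3=o(s^{-2}). \tag{10}$$

To see this, write the density as a multiple of $y^{\alpha-1}e^{-s(y-y_*)^2}$. Uniformly for $y_*\in[1/2,2]$, the variable $\sqrt{2s}(Y-y_*)$ converges with all moments to a standard normal. The mean is increasing in $y_*$, so $y_*\to1$, and the first three claims follow.

For the last claim, integration by parts gives, for polynomials $f$,

$$E[Yf'(Y)+(\alpha-\lambda Y-2sY^2)f(Y)]=0 .$$

The choice $f=1$ yields $\lambda=\alpha-2s(1+\mu_2)$. The choice $f=(y-1)^2$ then yields

$$(\lambda+4s)\mu_3=2\mu_2+2s\mu_2^2-2s\mu_4=o(1/s).$$

Since $\lambda+4s\sim2s$, this proves (10).

The next lemma is a standard conditioning argument; compare Diaconis and Freedman (1988).

LEMMA 2. *Let $g$ be some $g_s$, or a gamma density with mean one and shape at least $\alpha$. Let $Y_1,\dots,Y_k$ be independent with density $g$, conditioned on their sum being $k$. There are $k_0$ and $C$, independent of $g$, such that for $k\ge k_0$ and every $f\in L^2(g)$,*

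$$E\Big|\frac1k\sum_if(Y_i)-\int fg\Big|^2\le\frac Ck\int|f|^2g .$$

PROOF. Choose $p\in(1,2]$ with $p(1-\alpha)<1$. After standardization, these densities have bounded third absolute moments and bounded $L^p$ norms. This follows from continuity on bounded parameter ranges and from the normal approximation for large parameters.

By the Hausdorff–Young inequality, their characteristic functions are bounded in $L^{p/(p-1)}$. By Hölder's inequality, the densities give uniformly small mass to sets of small measure. So the moduli of the characteristic functions stay uniformly below one outside any neighborhood of zero. The Fourier inversion proof of the local limit theorem therefore applies uniformly in $g$.

For $l\le\lceil k/2\rceil$, the conditional law of $l$ coordinates has density

$$g^{*(k-l)}(k-y_1-\dots-y_l)/g^{*k}(k)$$

with respect to the product law. The local limit theorem bounds this ratio by a constant. Split the sum in the statement into two halves and apply the variance formula to each. $\square$

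LEMMA 3. *Under every history, $E\operatorname{dist}(\hat G,\mathcal C)\le C/\sqrt k$.*

PROOF. Condition on the sample size $n$. Trace the ancestral lines back, stopping each at its first mutation or at the root. The genes descended from a stopped line form a *family*, and families receive independent uniform types. This description is used for varying size by Griffiths and Lessard (2005).

Condition also on the order in which mergers and stops occur. Each merging pair and each stopped line is then chosen uniformly, and the history plays no further role.

Suppose $l$ active lines are ancestral to $n'$ genes. Given the sizes of the earlier families, their numbers of descendants, in random order, form a uniform composition of $n'$ into $l$ parts. This holds initially. It is preserved by a merger, which deletes a uniformly chosen cut point, and by a stop, which reveals and deletes the first part.

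The size $\xi$ of a family stopped at this stage is thus the length of the first part when $l-1$ cuts are placed uniformly in $n'-1$ gaps. Put $u=(n'-l)/(n'-1)$, with $u=0$ if $n'=1$. Comparing sampling with and without replacement gives $P(\xi>j)=u^j+O(j^2/n')$ for all $j\ge0$. Hence, for $|z|\le1/2$,

$$E[1-z^\xi\mid\text{earlier family sizes}]=\frac{1-z}{1-uz}+O(1/n').$$

Sum over families, and set

$$F=\frac1k\sum(1-z^{\xi}),\qquad F_0=\frac1k\sum\frac{1-z}{1-uz}.$$

The values of $n'$ are distinct, so the error terms add up to $O(\log(n+1))$. The rest of $k(F-F_0)$ is a martingale with at most $n$ bounded increments. Thus $E|F-F_0|^2\le Cn/k^2$. Both $F$ and $F_0$ have nonnegative real part. Moreover, $e^{-F_0}\in\mathcal C$, with $\rho=k^{-1}\sum(1-u)\delta_u$.

Given the family sizes, the mean of $\hat G(z)$ is

$$\prod\Big(1-\frac{1-z^\xi}k\Big)=e^{-F}+O(n/k^2).$$

Changing the type of one family changes $\hat G(z)$ by at most $4/k$. By the Efron–Stein inequality, its conditional variance is at most $Cn/k^2$.

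Averaging over $n$ gives $E|\hat G(z)-e^{-F_0(z)}|^2\le C/k$ on $|z|=1/2$. Cauchy's formula finishes the proof. $\square$

LEMMA 4. *Let $G_s(z)=\int e^{-(1-z)y}g_s(y)\,dy$ and $d(s)=\operatorname{dist}(G_s,\mathcal C)$. Then $d$ is continuous and positive on $(0,\infty)$, and $d(s)\ge\exp(-Cs^{-1/4})$ for small $s>0$.*

PROOF. Continuity follows from that of $s\mapsto G_s$. Suppose that $d(s)=0$ for some $s>0$. Then the nonconstant Taylor coefficients of $\log G_s$ at zero are nonnegative. As $G_s$ is entire and positive on the real axis, Pringsheim's theorem shows that this series converges everywhere. It is $O(z^2)$ as $z\to+\infty$, so it is a polynomial. This contradicts $G_s(z)\asymp|z|^{-\alpha}$ as $z\to-\infty$.

*Reduction to a polynomial.* Now let $s$ be small, and put $\Lambda=1+\lambda(s)$ and $\varepsilon=s/\Lambda^2$. For $p(u)=\sum_ip_iu^i$, write $\|p\|_1=\sum_i|p_i|$ and

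$$\ell_F(p)=\sum_ip_i\,[z^{i+1}]\log F(\Lambda z).$$

If $F\in\mathcal C$ and $p\ge0$ on $[0,\infty)$, then

$$\ell_F(p)=\Lambda\int p(\Lambda u)\,\rho(du)\ge0 .$$

For small $s$, the function $G_s$ is bounded away from zero on $|z|\le1/4$, since $G_0$ is. If $F$ is within a small distance $\eta$ of $G_s$, Cauchy's estimate gives

$$|\ell_F(p)-\ell_{G_s}(p)|\le C^{1+\deg p}\|p\|_1\eta .$$

It therefore suffices to find $p\ge0$ on $[0,\infty)$ with

$$\deg p\le C\varepsilon^{-1/4},\qquad\|p\|_1\le\exp(C\varepsilon^{-1/4}),\qquad\ell_{G_s}(p)\le-c\sqrt\varepsilon. \tag{11}$$

*An expansion.* The function $G_s(\Lambda z)$ is proportional to

$$\Phi(z)=\frac1{\Gamma(\alpha)}\int_0^\infty y^{\alpha-1}e^{-(1-z)y-\varepsilon y^2}dy .$$

Expand $e^{-\varepsilon y^2}$ to order $J=\lfloor\varepsilon^{-1/2}\rfloor$ in $\varepsilon y^2$. For $|z|\le1/2$,

$$(1-z)^\alpha\Phi(z)=\Psi_J\big(\varepsilon(1-z)^{-2}\big)+O\big((CJ\varepsilon)^{J+1}\big).$$

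By (7) and Cauchy's estimate, it follows that

$$\log\Phi(z)=-\alpha\log(1-z)+\sum_{j\le J}\gamma_j\varepsilon^j(1-z)^{-2j}+O(e^{-J}).$$

Now $[z^{i+1}](1-z)^{-2j}=[v^{2j-1}](1+v)^{i+2j}$. Putting $v=\sqrt\varepsilon\,r$, we get

$$\frac{\ell_{G_s}(p)}{\sqrt\varepsilon}=\alpha\int_0^{\varepsilon^{-1/2}}p(1-\sqrt\varepsilon r)\,dr+\sum_{j\le J}\gamma_j[r^{2j-1}]\big\{(1+\sqrt\varepsilon r)^{2j}p(1+\sqrt\varepsilon r)\big\}+o(1) \tag{12}$$

as $\varepsilon\to0$, whenever the first two bounds in (11) hold.

*The source of the negative sign.* By (8), the series

$$\nu(y)=\frac\alpha y+\sum_{j\ge1}\gamma_j\frac{y^{2j-1}}{(2j-1)!}$$

converges absolutely for all $y>0$. With $f(y)=y^{\alpha-1}e^{-y^2}$, we have

$$yf(y)=\int_0^yt\,\nu(t)f(y-t)\,dt .$$

Indeed, under termwise Laplace transformation this is the formal identity $-\varphi'=(-\log\varphi)'\varphi$ for $\varphi(w)=w^{-\alpha}\Psi(w^{-2})$. The two sides are therefore convergent series in $y$ with the same coefficients.

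Suppose that $\nu\ge0$ everywhere. Since $t\nu(t)\ge\alpha/2$ on some interval $[\eta,2\eta]$, we would have

$$y\ge\frac\alpha2\int_\eta^{2\eta}\frac{f(y-t)}{f(y)}\,dt .$$

The right side grows exponentially in $y$, which is impossible. So there is $y_0>0$ with $\nu(y_0)<0$.

*Choice of the polynomial.* Let

$$K_N(u)=\prod_{l=1}^{N-1}\frac{u-\cos^2(l\pi/N)}{\sin^2(l\pi/N)},\qquad\text{so that}\qquad K_N(\cos^2x)=\Big(\frac{\sin Nx}{N\sin x}\Big)^2 .$$

This Fejér kernel is the square of a real polynomial in $\sqrt u$, so it is nonnegative on $[0,\infty)$. Also $\|K_N\|_1\le8^N$. Fix an integer $m\ge2$, and set

$$\beta=\sqrt{3y_0/m},\qquad N=\lfloor\beta\varepsilon^{-1/4}\rfloor,\qquad p=K_N^m .$$

The first two bounds in (11) hold. As $\varepsilon\to0$, locally uniformly in complex $r$,

$$p(1-\sqrt\varepsilon r)\to F_m(r):=\Big(\frac{\sin\beta\sqrt r}{\beta\sqrt r}\Big)^{2m}.$$

The integrand in (12) is at most $\min(1,C/r)^m$. Since $\sum_l\sin^{-2}(l\pi/N)=(N^2-1)/3$, the coefficients of $p(1+\sqrt\varepsilon r)$ are nonnegative and bounded by those of $e^{y_0r}$. For $j\le J$, those of $(1+\sqrt\varepsilon r)^{2j}$ are bounded by those of $e^{2r}$. By (8) and dominated convergence, (12) tends to

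$$\alpha\int_0^\infty F_m(r)\,dr+\sum_{j\ge1}\gamma_j[r^{2j-1}]F_m(-r). \tag{13}$$

Finally let $m\to\infty$. Then $F_m(r)\to e^{-y_0r}$, and the coefficients of $F_m(-r)$ remain bounded by those of $e^{y_0r}$. The inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives $F_m(r)\le(1+y_0r/2)^{-2}$ for $r\ge0$. So (13) tends to $\nu(y_0)<0$. A sufficiently large fixed $m$ yields (11). $\square$

PROOF OF PART B. By passing to subsequences, we may assume that $s=\sigma/k^2$ is bounded or tends to infinity.

Suppose first that $s$ is bounded. If $C_0$ is large, Lemma 4 gives $d(s)\ge k^{-1/5}$ for all large $k$. Given $\mathbf X$, the $n_i$ are independent Poisson variables with means $Y_i$. So Lemma 2 and Cauchy's formula show that, under $W_\sigma$, the function $\hat G$ is within $O_P(k^{-1/2})$ of $G_s$. The test (4) therefore has power tending to one. By Lemma 3, its level is $O(k^{-1/4})$ uniformly over histories.

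Suppose next that $s\to\infty$ and $s/k\to0$. Under $W_\sigma$, Lemma 2 and (10) give

$$V=\frac{1+o_P(1)}{2s},\qquad T=o(s^{-2})+O_P(s^{-3/2}k^{-1/2})=o_P(s^{-2}).$$

So the test (5) has power tending to one.

For its level, apply Kingman's (1982) paintbox representation to the partition into families. Under any history,

$$Y_i-1=\sum_jq_j\eta_{ji},\qquad\eta_{ji}=1\{I_j=i\}-1/k .$$

Here $q_j\ge0$ and $\sum_jq_j\le k$, and the types $I_j$ are independent, uniform and independent of $(q_j)$. Condition on $(q_j)$ and put $\kappa_r=k^{-1}\sum_jq_j^r$.

For distinct indices, the kernels $\sum_i\eta_{ji}\eta_{li}$ and $\sum_i\eta_{ji}\eta_{li}\eta_{mi}$ have mean zero in each argument. Their variances are at most $k^{-1}$ and $k^{-2}$, respectively. Also $\sum_i\eta_{ji}^2\eta_{li}=(1-2/k)\sum_i\eta_{ji}\eta_{li}$. Expanding $V$ and $T$ in these orthogonal terms gives

$$EV=(1-1/k)\kappa_2,\qquad\operatorname{Var}V\le2\kappa_2^2/k,$$

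$$ET=(1-1/k)(1-2/k)\kappa_3,\qquad\operatorname{Var}T\le(18\kappa_4\kappa_2+6\kappa_2^3)/k .$$

If $\kappa_2<1/(8s)$, Chebyshev's inequality gives $P(V\ge1/(4s))\le2/k$.

Otherwise $k\kappa_2\ge k/(8s)\to\infty$. We have $\kappa_2^2\le\kappa_1\kappa_3\le\kappa_3$ and $\kappa_4\le\kappa_3\sqrt{k\kappa_2}$. Therefore

$$\frac{\operatorname{Var}T}{\kappa_3^2}\le\frac{18}{\sqrt{k\kappa_2}}+\frac6{k\kappa_2}\to0 .$$

Thus $T/\kappa_3\to1$ and $V/\kappa_2\to1$ in probability, and so $P(T\le V^2/2)\to0$. All these bounds are uniform in $(q_j)$, and hence in the history. $\square$

PROOF OF PART C. Now $s/k\to\infty$. The law $D'=D_{\theta+2\sigma/k}$ is neutral with a constant history. Since $\sum_i(Y_i-1)=0$, we have $dW_\sigma/dD'\propto e^{-\Xi}$, where

$$\Xi=2s\sum_i\Big\{\log Y_i-(Y_i-1)+\frac{(Y_i-1)^2}2\Big\}.$$

Under $D'$, the vector $(Y_i)$ is a conditioned sample from the gamma density with mean one and shape $\alpha+2s$. That density also has $\mu_3=O(s^{-2})$ and $\mu_{2j}=O(s^{-j})$. By Lemma 2, under both laws,

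$$T=O_P(s^{-2}+s^{-3/2}k^{-1/2}),\qquad\sum_i(Y_i-1)^4=O_P(k/s^2).$$

In particular, $\max_i|Y_i-1|\to0$ in probability. Taylor's formula gives

$$\Xi=\tfrac23skT+O_P(k/s)=O_P(\sqrt{k/s}).$$

So there are events, with probability tending to one under both laws, on which $\Xi\to0$ uniformly. The normalizing constant of $e^{-\Xi}$ then tends to one, and $\|W_\sigma-D'\|\to0$. By (2), $R\to1$. $\square$
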